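# How Much Can Walrasian Prices Overfit?

Claude

*Autonomous unpublished manuscript*

Walrasian prices clear the market for which they were computed. Hsu, Morgenstern, Rogers, Roth and Vohra showed that they also clear a fresh market from the same distribution, to within a factor $1\pm\alpha$, once each of the $k$ goods has supply $\tilde O(k/\alpha^2)$. They asked whether the factor $k^4$ in their companion bound for welfare is needed. We determine how far both bounds can be improved, for generic buyers, constant failure probability, and a number of buyers $n$ polynomial in $k$. First, for $\alpha$ between an inverse polynomial in $k$ and a small constant, the supply needed in the worst case is
$$\Theta\left(\frac{k\log k}{\alpha^2\log(1/\alpha)}\right).$$
Second, if values lie in $[0,1]$, goods are rationed in the worst order, and $n$ exceeds a constant multiple of $k\log k$, the worst-case loss of welfare is $\Theta(\min\{n,k^{3/2}\sqrt n\})$. Both lower bounds come from a market of submodular buyers in which, with high probability, Walrasian prices exist and *all* of them overfit. The upper bounds allow any monotone valuations and follow from an entropy inequality for statistics that can be verified by checking a sum.

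Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General

General Terms: Economics, Theory

Additional Key Words and Phrases: Walrasian equilibrium, overdemand, overfitting, lower bounds

## 1. INTRODUCTION

A seller with $k$ kinds of goods computes Walrasian prices for one sample of buyers and posts them to another. Hsu et al. [2016a; 2016b] prove two guarantees for this procedure. Demand is within a factor $1\pm\alpha$ of supply once each supply is $\tilde O(k/\alpha^2)$. Welfare is within a factor $1-\alpha$ of optimal once the expected optimum is $\tilde O(k^4\sqrt n/\alpha^2)$. Both guarantees rest on uniform convergence, which protects against prices chosen maliciously after seeing the sample.

Walrasian prices are not chosen maliciously. They minimize a convex function, and they must balance every good at once. It is therefore natural to hope that they generalize much better than arbitrary prices. A price vector fixed in advance needs supply only $O(\log k/\alpha^2)$ for all its demands to concentrate.

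We show that this hope fails, even for submodular buyers with generic valuations. In our market the equilibrium prices record how many buyers of each type were in the sample. Buyers of under-represented types respond by purchasing certain goods, which a fresh sample then overdemands.

We also prove matching upper bounds for markets of polynomial size. The supply threshold is $\Theta(k\log k)$ for small constant $\alpha$, so a strictly linear bound is false. It is $\Theta(k/\alpha^2)$, with no logarithm, when $\alpha$ is polynomially small in $k$. For welfare we answer the last question of Hsu et al. [2016a]: the exponent $4$ can be lowered to $3/2$, and no further.

**Related work.** Upper bounds for dual prices fitted to a sample were also given by Devanur and Hayes [2009], Agrawal et al. [2014], and Molinaro and Ravi [2014]. Teng and Wang [2026] learn such prices from many samples of a whole market. The closest lower bounds we know are the $\Omega(\log k/\alpha^2)$ supply bound for online allocation [Agrawal et al. 2014] and the $\Omega(k)$ bound on the VC dimension of demand [Hsu et al. 2016b]. The latter concerns all price vectors and does not show that equilibrium selects a bad one.

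Our construction borrows from overfitting attacks in adaptive data analysis [Dwork et al. 2015; Blum and Hardt 2015], from coin weighing [Erdős and Rényi 1963], and from codes with many disjoint recovery sets [Fazeli et al. 2015]. Feldman [2016] shows that convex empirical minimizers can overfit in objective value. Our quantity is instead a gradient, and each buyer's contribution to it must be a $0/1$ vector. We use the geometric view of demand of Baldwin and Klemperer [2019].

Our entropy inequality sharpens bounds of Russo and Zou [2016] and Xu and Raginsky [2017] for a special class of statistics. Its proof uses information about single samples, as in Bu et al. [2020], and the rectangle property from communication complexity [Bar-Yossef et al. 2004].

## 2. GENERIC BUYERS AND THE LIMITS OF GENERALIZATION

Good $g\in[k]$ has integer supply $s_g\ge1$. A buyer has a monotone valuation $v:2^{[k]}\to[0,1]$ with $v(\emptyset)=0$. We identify bundles with $0/1$ vectors. A bundle is *essential* if removing any of its goods lowers its value. Let $L_v(p)$ be the maximum of $v(B)-p\cdot B$ over essential $B$. For $p\ge0$ this equals the maximum over all bundles. The buyer *demands* the essential maximizers, and she is *indifferent* if there are several.

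A Walrasian equilibrium is a price vector $p\ge0$ with a feasible allocation of demanded bundles that sells out every good of positive price. Walrasian prices are *minimal* if they are coordinatewise least. For a sample $S$ of buyers, put
$$L_S(p)=s\cdot p+\sum_{v\in S}L_v(p).$$
The gap between $L_S(p)$ and the welfare of a feasible allocation is the buyers' forgone surplus plus the price of unsold goods. Thus the optimal welfare satisfies $\mathrm{OPT}(S)\le L_S(p)$. If an equilibrium exists, it also follows that the Walrasian prices are the minimizers of $L_S$, and that each of them supports every Walrasian allocation.

Let $\hat p(S)$ be the lexicographically least minimizer of $L_S$ over $p\ge0$. It always exists, and it equals the minimal Walrasian prices whenever those exist.

Identical buyers can cause large overdemand through ties alone. We exclude this with a condition in the spirit of Hsu et al.

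**Definition 2.1** (*Generic distributions*). A distribution $\mathcal D$ over valuations is *generic* if every finite i.i.d. sample almost surely has at most $k$ indifferent buyers at every $p\ge0$.

Adding an independent term $\xi\cdot B$ to each valuation, where $\xi$ has a density on $\mathbb R^k_{\ge0}$, ensures genericity. Indeed, $k+1$ indifferent buyers give $k+1$ linear equations in $p$. Eliminating $p$ leaves one of finitely many nontrivial linear equations in their noise vectors.

Throughout, the *training* sample $S$ and the *test* sample $S'$ are independent, and each consists of $n$ i.i.d. buyers from $\mathcal D$. The *imbalance* of $g$ is $|\text{demand}-s_g|$ if $p_g>0$, and $(\text{demand}-s_g)_+$ if $p_g=0$, maximized over tie-breaking.

We ration goods in order, following Hsu et al. [2016b, Lemma 4.12]. Each buyer asks for a demanded bundle. A good $g$ is *exhausted* for her if $s_g$ earlier buyers asked for it. She receives her bundle if none of its goods is exhausted, and nothing otherwise. $\mathrm{Welfare}(p,S')$ is the total value under the worst tie-breaking and order. Our proofs are unchanged if she instead keeps the goods that are not exhausted.

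Our main result is the following example.

**THEOREM 2.2.** *There are absolute constants $c_0,C_0,k_0>0$ with the following property. Let $k\ge k_0$ be even, let $C_0k\ln k\le n\le2^{\sqrt k}$, and put*
$$\Lambda=\frac n{k\ln k},\qquad d=\frac{k\ln k}{\ln\Lambda}.$$
*There are supplies in $[n/500,n]$ and a generic distribution over monotone submodular valuations such that, with probability $1-O(1/k)$:*

*(a) $S$ has a Walrasian equilibrium, and it has minimal Walrasian prices.*

*(b) At every Walrasian price vector of $S$, at least $k/4$ goods $g$ have demand at least $s_g+c_0\sqrt{nd}$ from $S'$, however ties are broken.*

*(c) Every Walrasian price vector $p$ of $S$ satisfies*
$$\mathrm{OPT}(S')-\mathrm{Welfare}(p,S')\ge c_0\min\{n,k\sqrt{nd}\}.$$

The next two theorems show that no example of polynomial size is worse by more than a constant factor, at constant failure probability.

**THEOREM 2.3.** *There is an absolute constant $C$ with the following property. Let $\mathcal D$ be generic, let $\alpha,\delta\in(0,1)$, and let*
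$$t\ge\frac{Ck\ln(2kn)}{\delta\,\alpha^2\ln(2/\alpha)}.$$
*With probability at least $1-\delta$, every good $g$ has imbalance at most $\alpha\max\{t,\min\{s_g,n\}\}$ on $S'$ at prices $\hat p(S)$. In particular, it has imbalance at most $\alpha s_g$ if $s_g\ge t$.*

**THEOREM 2.4.** *There is an absolute constant $C'$ such that, for any generic $\mathcal D$, any supplies and any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{OPT}(S')-\mathrm{Welfare}(\hat p(S),S')\le C'k^{3/2}\sqrt n/\delta .$$

For demand, we obtain the threshold stated in the abstract.

**COROLLARY 2.5.** *There is a constant $\alpha_0>0$ such that the following holds for large even $k$ and fixed $\delta\in(0,1)$. Let $2^{-\sqrt k/3}\le\alpha\le\alpha_0$. For $\hat p(S)$ to guarantee imbalance at most $\alpha s_g$ for all $g$, with probability $1-\delta$ under every generic distribution, a minimum supply of*
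$$\Omega\left(\frac{k\ln k}{\alpha^2\ln(1/\alpha)}\right)$$
*must be required. If $\alpha\ge k^{-A}$ for a constant $A$, supply of this order is necessary and sufficient for markets with $n\le k^{2A+2}$.*

*Proof.* Choose $n$ so that $\Lambda$ lies between $c_0^2/(16\alpha^2\ln(1/\alpha))$ and twice that number. For small $\alpha_0$ we have $C_0\le\Lambda\le\alpha^{-2}$, so $n$ is in the required ranges and $\Lambda\ln\Lambda\le c_0^2/(4\alpha^2)$. Theorem 2.2 gives supplies at least $n/500$ and overdemand at least $c_0n/\sqrt{\Lambda\ln\Lambda}\ge2\alpha n>\alpha s_g$. Sufficiency is Theorem 2.3. ∎

For welfare, replacing one buyer changes $\mathrm{OPT}$ by at most $1$, so its variance is $O(n)$. At constant $\delta$, Theorem 2.4 therefore gives a $(1-\alpha)$-approximation once $\mathbb E[\mathrm{OPT}]$ exceeds a constant multiple of $k^{3/2}\sqrt n/\alpha$. Conversely, $d=\Omega(k)$ when $n$ is polynomial in $k$, so Theorem 2.2(c) matches Theorem 2.4. At $n=k^3$, the optimum is $\Omega(k^{3/2}\sqrt n)$ and a constant fraction of it is lost.

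## 3. A MARKET WHOSE PRICES REMEMBER THE SAMPLE

To see the idea, suppose buyers could trade many units of a good. Let there be $r$ types, each trading its own carefully chosen quantities. The clearing price then determines the number of buyers of each type. Each type can be given preferences under which it buys some other goods exactly when this price shows that the type is under-represented.

In our model, however, a buyer takes at most one copy of each good. Most of the construction simulates large quantities with few extra goods, while preserving exact equilibria. Throughout this section, $C_0$ and $k_0$ are sufficiently large.

### 3.1 Recording counts in a price

Set
$$h=\left\lceil\frac{140\ln\Lambda}{\ln k}\right\rceil,\qquad r=\left\lfloor\frac{h\ln k}{70\ln\Lambda}\right\rfloor\ge2 .$$
Since $h\le\sqrt k$, Bertrand's postulate gives a prime $q$ with $k/(32h)\le q^2\le k/(8h)$, and then $q\ge k^{1/5}$. Let $\lambda=\lfloor n/(1000rq^2)\rfloor$ and $N=r\lambda$. Using $n/d=\Lambda\ln\Lambda$, we get
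$$\frac d{4480}\le rq^2\le\frac d{560},\qquad 2\le\lambda\le5\Lambda\ln\Lambda,\qquad\frac n{2000}\le Nq^2\le\frac n{1000},\qquad N\ge\frac n{250k}.\tag{1}$$

Let $\mathcal C$ be the set of vectors $c\in\mathbb Z_{\ge0}^r$ with at least two nonzero entries and with sum $|c|\le2N$. Both $|\mathcal C|$ and $2N$ are at most $\Gamma=\binom{2N+r}r$. Also $\Gamma\le(6\lambda+3)^r\le\Lambda^{2r}$, so
$$\Gamma^7\le k^{h/5}\le q^h.\tag{2}$$

**LEMMA 3.1.** *There are an injective $f:\mathcal C\to\mathbb R$, a positive integer $\sigma$, and integers $1\le m_\tau(c)<q^h$ for $\tau\in[r]$ and $c\in\mathcal C$, such that*

*(i) if $f(c)<f(c')$, then $m_\tau(c)+2\le m_\tau(c')$ for every $\tau$;*

*(ii) $0<\sum_\tau c_\tau m_\tau(c)-\sigma<|c|$ for every $c$.*

*Proof.* Draw $w\in\{1,\dots,\Gamma^2\}^r$ and $w_0\in\{\Gamma^3+1,\dots,\Gamma^3+\Gamma^2\}$ uniformly and independently. Put $f(c)=(w_0-w\cdot c)/|c|$, which lies in $(0,\Gamma^3]$. For $c\ne c'$, the difference $f(c)-f(c')$ is a nonzero linear form in $(w_0,w)$, so it vanishes with probability at most $\Gamma^{-2}$. There are fewer than $\Gamma^2$ pairs, so we can fix a choice with $f$ injective. Distinct values of $f$ then differ by at least $\Gamma^{-2}$.

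Put $\sigma=4\Gamma^2w_0$ and $m_\tau(c)=4\Gamma^2w_\tau+\lceil4\Gamma^2f(c)\rceil$. Then
$$\sum_\tau c_\tau m_\tau(c)-\sigma=|c|\left(\lceil4\Gamma^2f(c)\rceil-4\Gamma^2f(c)\right)\in[0,|c|).$$
If this is zero, increase $m_\tau(c)$ by one for a single $\tau$ with $c_\tau>0$. Since $c_\tau<|c|$, this gives (ii). The gaps in (i) were at least $4$ and remain at least $3$. Finally, $m_\tau(c)\le4\Gamma^4+4\Gamma^5+1<\Gamma^7$, and (2) applies. ∎

By (i), we can fix functions $K_\tau:\mathbb Z\to\mathbb R$ whose increments $K_\tau(m)-K_\tau(m-1)$ are strictly increasing and equal $f(c)$ at $m=m_\tau(c)$. Then
$$\arg\max_{m\in\mathbb Z}\ \{mf(c)-K_\tau(m)\}=\{m_\tau(c)-1,\ m_\tau(c)\}.\tag{3}$$

### 3.2 Goods and buyers

A *line* will mean one of the $q^2$ non-vertical lines in $\mathbb F_q^2$. Each point lies on one line of each slope $0,\dots,q-1$, and these lines share no other point.

**Goods.** In each layer $u=0,\dots,h-1$ there is a good $(u,j)$ for each point $j$ and a good $(u,\ell)$ for each line $\ell$. These $2hq^2\le k/4$ goods are the *plane goods*. We add $k/2-2hq^2\ge k/4$ *targets*. Plane goods and targets are called *primary*, and each primary good $g$ has a *twin* $g'$. This makes $k$ goods.

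Let $P_{u,j}$ be the unit vector of $(u,j)$, let $\mathbf 1_g$ denote the unit vector of any good $g$, and let $B_0$ be the bundle of all line goods. Define
$$R_{u,\ell}=\sum_{j\in\ell}P_{u,j}-\mathbf 1_{(u,\ell)},\qquad Q_{u,j}=P_{u+1,j}+\sum_{\ell\ni j}(R_{u,\ell}-P_{u,j})\quad(u\le h-2).$$
Think of a line good as a package of its points. The vector $R_{u,\ell}$ unpacks it. By unpacking several lines through $j$, a buyer can give up several copies of $(u,j)$ while ending with at most one copy of every good. The vector $Q_{u,j}$ converts $q$ such copies into one copy of $(u+1,j)$.

For $0\le m<q^h$ with base-$q$ digits $m^{(u)}$, define the bundle
$$A_j(m)=B_0+\sum_u\ \sum_{\ell\ni j:\ \mathrm{slope}(\ell)<m^{(u)}}(R_{u,\ell}-P_{u,j}).$$
It is a $0/1$ vector and does not contain $(0,j)$.

**Reference prices.** A *state* $\mathbf c$ assigns a vector $c^j\in\mathcal C$ to each point $j$. Define $\pi^{\mathbf c}$ on the primary goods to be $q^uf(c^j)$ on $(u,j)$, to be $q^u\sum_{j\in\ell}f(c^j)$ on $(u,\ell)$, and to be $0$ on targets. Then
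$$\pi^{\mathbf c}\cdot R_{u,\ell}=\pi^{\mathbf c}\cdot Q_{u,j}=0,\qquad\pi^{\mathbf c}\cdot A_j(m)=\pi^{\mathbf c}\cdot B_0-mf(c^j).\tag{4}$$
The *reference prices* $p^{\mathbf c}$ are $M_3+\pi^{\mathbf c}_g$ on each primary good $g$ and $M_3$ on each twin. The number $M_3$ is chosen below.

**Types.** Three kinds of buyer are specified by a *menu* of primary bundles, each with a score.

- A *reader* of type $(j,\tau)$ has two bundles for each $c\in\mathcal C$. Writing $m=m_\tau(c)$, they are $A_j(m)$ with score $-K_\tau(m)$, and $A_j(m)+P_{0,j}$ with score $-K_\tau(m-1)$. If $c_\tau<\lambda$, all targets are added to both bundles.
- An *unpacker* has a slope. Her bundles are $B_0$ plus the sum of any set of vectors $R_{u,\ell}$ with $\ell$ of that slope. All scores are zero.
- A *converter* has a point $j$. Her bundles are $B_0$ plus the sum of any set of vectors $Q_{u,j}$. All scores are zero.

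These are all $0/1$ vectors. For a primary bundle $B$, let $\widehat B=B\cup\{g':g\text{ primary},\ g\notin B\}$, which has size $k/2$. Given a menu, let $w(\widehat B)=M_1+\mathrm{score}(B)$ for $B$ on the menu, and let $w=0$ on all other bundles. The buyer's valuation is
$$v(X)=M_3|X|+M_2|X|(k-|X|)+w(X).$$

We choose $M_1,M_2,M_3$ in order, uniformly over the finitely many types and states.

1. Take $M_1$ so that $w>2\|\pi^{\mathbf c}\|_1$ on menu bundles.
2. Take $M_2\ge\max w$. The middle term of $v$ has second differences $-2M_2$, and those of $w$ are at most $2M_2$. Hence $v$ is submodular.
3. Take $M_3$ so that all marginal values of these valuations, and all reference prices, lie in $[M_3/2,3M_3/2]$.

The middle term is largest at $|X|=k/2$. By the choice of $M_1$, the surplus maximizers at $p^{\mathbf c}$ are therefore exactly the $\widehat B$ for which $B$ maximizes $\mathrm{score}(B)-\pi^{\mathbf c}\cdot B$ over the menu.

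Two more kinds of buyer are additive. Both value each line good at $2M_3$.

- An *anchor* also values each twin and each target at $M_3$.
- A *fan* of target $g$ also values $g$ at $kM_3$.

Their values for all other goods are zero.

**The distribution.** We choose type probabilities so that $n$ buyers contain, in expectation, $\lambda$ readers of each type, $10N$ converters per point, $20Nq$ unpackers per slope, and $n/100$ fans split equally among the targets. The rest are anchors. By (1), a buyer is an anchor with probability at least $0.95$.

Each buyer adds $\xi\cdot X$ to the valuation of her type, where $\xi$ is uniform in $[0,\eta]^k$ and $\eta\le M_3$ is fixed below. The resulting distribution is generic, and its valuations are monotone and submodular. Almost surely every bundle is essential. Dividing by $4kM_3$ puts all values in $[0,1]$. We postpone this rescaling until Section 5.

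**Supplies.** By Lemma 3.1, $\sigma<2Nq^h$. Write $\sigma=\sum_{u<h}\sigma_uq^u$ with integers $0\le\sigma_u\le q-1$ for $u\le h-2$ and $0\le\sigma_{h-1}\le2Nq$. The supply vector of the plane goods is
$$nB_0+5Nq\sum_{u,\ell}R_{u,\ell}+3N\sum_{u,j}Q_{u,j}-\sum_{u,j}\sigma_uP_{u,j}.\tag{5}$$
Each twin and each target has supply $\lfloor n/2\rfloor$. A line good has supply between $n-8Nq$ and $n$. A point good has supply between $5Nq^2-2Nq\ge4Nq^2$ and $8Nq^2$. By (1), all supplies lie in $[n/500,n]$.

### 3.3 Equilibria of the training sample

For a vector $e$ on the primary goods, let $\tilde e$ equal $e$ there and $-e$ on the corresponding twins. A *trade* is one of the vectors $\tilde P_{0,j}$, $\tilde R_{u,\ell}$, $\tilde Q_{u,j}$, or the unit vector of a twin or target. There are exactly $k$ trades.

By (3) and (4), the surplus maximizers of each noiseless type at $p^{\mathbf c}$ consist of a *base bundle* plus the sum of any subset of its *available* trades:

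| Type | Base bundle | Available trades |
|---|---|---|
| Reader $(j,\tau)$ | $\widehat B$, where $B$ is her first menu bundle for $c^j$ | $\tilde P_{0,j}$ |
| Unpacker | $\widehat{B_0}$ | $\tilde R_{u,\ell}$ for all $u$ and all $\ell$ of her slope |
| Converter at $j$ | $\widehat{B_0}$ | $\tilde Q_{u,j}$ for $u\le h-2$ |
| Anchor | $B_0$ | Unit vectors of twins and targets |
| Fan of $g$ | $B_0+\mathbf 1_g$ | None |

**LEMMA 3.2.** *The trades form a basis of $\mathbb R^k$. If we confine $p\cdot e$ to a nonempty compact interval for each trade $e$, the resulting set of vectors $p$ has a coordinatewise least element.*

*Proof.* The prices of twins and targets are among the numbers $p\cdot e$. For a plane good $g$, put $\pi_g=p_g-p_{g'}$. Then
$$\pi_{0,j}=p\cdot\tilde P_{0,j},\qquad\pi_{u,\ell}=\sum_{j\in\ell}\pi_{u,j}-p\cdot\tilde R_{u,\ell},\qquad\pi_{u+1,j}=q\pi_{u,j}+p\cdot\tilde Q_{u,j}-\sum_{\ell\ni j}p\cdot\tilde R_{u,\ell}.$$
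So the $k$ numbers $p\cdot e$ determine $p$. Every price is nonincreasing in each $p\cdot\tilde R_{u,\ell}$ and nondecreasing in each of the other numbers. ∎

We now fix $\eta$ small enough that the following holds for every state, type and noise vector:

> $(*)$ If $|(p-p^{\mathbf c})\cdot e|\le k\eta$ for all trades $e$, then $p>0$, and every bundle demanded at $p$ is a noiseless surplus maximizer at $p^{\mathbf c}$.

This is possible because the trades form a basis and there are finitely many states, types and bundles.

For a sample, let $c^j_\tau$ be the number of readers of type $(j,\tau)$. Call the sample *regular* if:

- every $c^j$ lies in $\mathcal C$;
- there are more than $5N$ converters per point and more than $7Nq$ unpackers per slope;
- there are at least $n/(100k)$ fans per target and at least $0.9n$ anchors.

These are $O(k)$ conditions. By (1) and Chernoff bounds, each fails with probability $\exp(-\Omega(n/k))\le k^{-2}$. To see that $c^j$ has two nonzero entries, split $[r]$ into two parts of size at least $r/3$; each part is unrepresented with probability at most $\exp(-N/3)$. Hence $S$ and $S'$ are both regular with probability $1-O(1/k)$.

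From now on, $S$ is regular and $\mathbf c$ is its vector of reader counts.

**LEMMA 3.3.** *There are integers $\nu(e)$ such that the base bundles of $S$ at $p^{\mathbf c}$, together with $\nu(e)$ copies of each trade $e$, sum to the supply. Each $\nu(e)$ lies strictly between zero and the number of buyers in $S$ to whom $e$ is available.*

*Proof.* On the plane goods, the base bundles sum to
$$nB_0-\sum_{u,j}\gamma_{u,j}P_{u,j}+\sum_{u,\ell}y_{u,\ell}R_{u,\ell}.$$
Here $\gamma_{u,j}\in[0,2N(q-1)]$ is the sum of the $u$-th digits of $m_\tau(c^j)$ over the readers at $j$. The number $y_{u,\ell}\in[0,2Nq]$ counts the readers who unpack $(u,\ell)$.

Define integers $a_{h-1,j}=0$ and
$$a_{u-1,j}=qa_{u,j}+\gamma_{u,j}-\sigma_u\qquad(u=h-1,\dots,0).\tag{6}$$
Then $a_{-1,j}=\sum_\tau c^j_\tau m_\tau(c^j)-\sigma$, which lies strictly between $0$ and $|c^j|\le2N$ by Lemma 3.1. For $u\le h-2$ we have $|\gamma_{u,j}-\sigma_u|\le2N(q-1)$. Solving (6) for $a_{u,j}$ and inducting upward gives $|a_{u,j}|\le2N$ for all $u$. Set
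$$\nu(\tilde P_{0,j})=a_{-1,j},\qquad\nu(\tilde Q_{u,j})=3N+a_{u,j},\qquad\nu(\tilde R_{u,\ell})=5Nq-y_{u,\ell}-\sum_{j\in\ell}a_{u,j}.$$
The last two lie in $[N,5N]$ and $[Nq,7Nq]$, as required.

Add these trades to the base bundles, subtract (5), and expand the remaining terms $a_{u,j}Q_{u,j}$. The multiples of $R_{u,\ell}$ cancel. The coefficient of $P_{u,j}$ is $a_{u-1,j}-qa_{u,j}-\gamma_{u,j}+\sigma_u$, which is zero by (6). So the plane goods clear.

At this point the non-anchors hold at most $0.1n$ copies of each twin or target. Let $\nu$ of its unit vector be the remaining supply, which lies strictly between $0$ and $0.9n$. ∎

*Proof of Theorem 2.2(a).* For each trade $e$, rank the buyers to whom it is available in decreasing order of $\xi\cdot e$. Give the trade to the first $\nu(e)$ of them. Let $z_e^+$ and $z_e^-$ be the values of $\xi\cdot e$ at ranks $\nu(e)$ and $\nu(e)+1$. By Lemma 3.3 both ranks exist, and the allocation uses exactly the supply. We claim that the Walrasian prices of $S$ are exactly the solutions of
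$$z_e^-\le(p-p^{\mathbf c})\cdot e\le z_e^+\qquad\text{for every trade }e.\tag{7}$$

At such prices $(*)$ applies, so a buyer's only choice is which available trades to make. Trade $e$ adds $\xi\cdot e-(p-p^{\mathbf c})\cdot e$ to her surplus, independently of her other trades. Thus (7) supports our allocation.

Conversely, every Walrasian price vector supports this allocation. Optimality for the buyers at ranks $\nu(e)$ and $\nu(e)+1$ then forces (7). By Lemma 3.2, the solutions have a least element. ∎

### 3.4 Demand from the test sample

*Proof of Theorem 2.2(b).* Let $p$ satisfy (7), and put $\epsilon=\sqrt{n\ln k}$. Call a reader type *scarce* if $c^j_\tau<\lambda$ in $S$. By $(*)$, a reader in either sample buys every target if her type is scarce, and no target otherwise.

Given $S$, the expected number of scarce readers in $S'$ exceeds their number in $S$ by
$$\Phi=\sum_{j,\tau}(\lambda-c^j_\tau)_+ .$$
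We bound $\Phi$ without conditioning on regularity. Each $c^j_\tau$ is binomial with mean $\lambda$ and variance $V\ge0.99\lambda\ge1$. Its fourth central moment is at most $3V^2+V\le4V^2$. Hölder's inequality gives $\mathbb E|c^j_\tau-\lambda|\ge\sqrt V/2$, so $\mathbb E(\lambda-c^j_\tau)_+\ge\sqrt\lambda/5$. By (1),
$$\mathbb E\Phi\ge\tfrac15rq^2\sqrt\lambda=\tfrac15\sqrt{rq^2\cdot Nq^2}\ge\sqrt{nd}/15000 .$$
Replacing one buyer changes $\Phi$ by at most $1$. We apply McDiarmid's inequality to $S$ and Hoeffding's inequality to $S'$. With probability at least $1-2/k^2$, the test sample has at least $\mathbb E\Phi-2\epsilon$ more scarce readers than the training sample.

It remains to show that the other buyers do not offset this. For a target $g$, let $Y_g$ equal $\xi_g$ for an anchor, $2\eta$ for a fan of $g$, and $-\eta$ for everyone else. Put $\zeta=p_g-M_3$, which lies in $[0,\eta]$ by (7). A non-reader buys $g$ if $Y_g>\zeta$ and does not if $Y_g<\zeta$. Almost surely, at most one buyer of $S$ has $Y_g=\zeta$.

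The Dvoretzky–Kiefer–Wolfowitz inequality [Massart 1990] states that an empirical distribution function on $n$ samples has uniform error greater than $x$ with probability at most $2\exp(-2nx^2)$. Apply it with $x=\epsilon/n$ to both samples and all targets. With probability at least $1-2/k$, the two samples' counts of $\{Y_g>\zeta\}$ differ by at most $2\epsilon$, for all $g$ and $\zeta$ at once.

The equilibrium allocation of $S$ uses exactly $s_g$ copies of $g$. So the demand for every target from $S'$ is at least
$$s_g+\sqrt{nd}/15000-4\epsilon-1 .$$
Since $d\ge\sqrt k\ln k$, this exceeds $s_g+\sqrt{nd}/30000$ for large $k$. ∎

## 4. WHY PRICES CANNOT OVERFIT MORE

Our market records each count exactly, which takes about $\log(1/\alpha)$ bits, but uses only whether the count is below its mean. We now show that waste of this order is unavoidable. The reason is that an equilibrium can be verified by adding up bundles.

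### 4.1 An entropy inequality

Let $X_1,\dots,X_n,X'$ be independent and uniform on a finite set $U$.

**Definition 4.1** (*Certified by sums*). A statistic $Z=Z(X_1,\dots,X_n)$ is *certified by sums* if each of its values $z$ has a vector-valued function $\psi_z$ on $U$ and a vector $w_z$ such that
$$Z=z\iff\sum_{i=1}^n\psi_z(X_i)=w_z .$$

The function $\psi_z$ may depend on $z$ arbitrarily. Any such $Z$ is symmetric in the samples. We write $H(Z)$ for its entropy in nats.

**LEMMA 4.2.** *Let $Z$ be certified by sums, and let $\theta(x,z)\in[-1,1]$. Put*
$$\Delta=\mathbb E\,\theta(X_1,Z)-\mathbb E\,\theta(X',Z),\qquad V=\mathbb E\,\theta(X',Z)^2 .$$
*Then for every integer $1\le T\le n$,*
$$\Delta\le\frac{2V}T+\frac{2T\,H(Z)}{n\ln(T+1)} .$$

The improvement over the usual bounds is the factor $\ln(T+1)$.

*Proof.* Let $I_M=I(X_M;Z\mid X_{M+1},\dots,X_n)$. By the chain rule, $\sum_MI_M=H(Z)$. We first prove that, for positive integers $J,M$ with $JM\le n$,
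$$I_M\ge\Delta-2V/J.\tag{8}$$

Split the samples into $J$ consecutive blocks of size $M$ and one leftover block. Let $\Pi$ consist of $Z$ and the sum of $\psi_Z(X_i)$ over each block. Because $Z$ is certified by sums, fixing $\Pi$ amounts to fixing one sum in each block. Given $\Pi$, the blocks are therefore independent, and each is an i.i.d. sample conditioned on its own sum.

For $b\le J$, define
$$\rho_b(x)=|U|\cdot\Pr[X_{bM}=x\mid\Pi].$$
Conditioning on $(Z,X_{M+1},\dots,X_n)$ also fixes the sum of the first block and nothing else about it. It thus gives $X_M$ the same conditional law as $\Pi$ does, so $I_M=I(X_M;\Pi)$. Write $\rho_b=\rho_b(X')$ and $\theta=\theta(X',Z)$. By symmetry among the blocks,
$$\mathbb E\rho_b=1,\qquad\mathbb E[\rho_b\ln\rho_b-\rho_b+1]=I_M,\qquad\mathbb E[(\rho_b-1)\theta]=\Delta.\tag{9}$$

For every $x\in U$ and $F\subseteq[J]$, conditional independence gives
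$$\mathbb E\prod_{b\in F}\rho_b(x)=|U|^{|F|}\Pr[X_{bM}=x\text{ for all }b\in F]=1 .$$
Expanding the product, we see that $Y=\sum_b\ln\frac{1+\rho_b}2$ satisfies $\mathbb E\exp(Y)=1$.

Let $\chi(\rho)=\frac{\rho-1}2-\ln\frac{1+\rho}2$. Then $\chi(1)=\chi'(1)=0$ and $0<\chi''(\rho)=(1+\rho)^{-2}\le1/(4\rho)$. It follows that
$$0\le\chi(\rho)\le\tfrac14(\rho\ln\rho-\rho+1).$$
Put $G=\sum_b\chi(\rho_b)\ge0$. Then $\frac12\sum_b(\rho_b-1)=Y+G$, and (9) gives $-\mathbb EY=\mathbb EG\le JI_M/4$.

For $\theta\in[-1,1]$ and real $y$,
$$\theta y-(\exp(y)-1-y)\le(1+\theta)\ln(1+\theta)-\theta\le\theta^2,$$
where the first step maximizes over $y$. Hence
$$\frac{J\Delta}2=\mathbb E[\theta Y]+\mathbb E[\theta G]\le\mathbb E[\exp(Y)-1-Y]+V+\mathbb EG=V+2\,\mathbb EG\le V+\frac{JI_M}2 .$$
This proves (8).

For each $M$, now apply (8) with $J_M=\min\{T,\lfloor n/M\rfloor\}$ blocks and the function $(J_M/T)\theta$. This gives $I_M\ge(J_M/T)(\Delta-2V/T)$. We may assume $\Delta>2V/T$. The lemma follows by summing over $M$, since
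$$\sum_{M=1}^nJ_M=\sum_{b=1}^T\lfloor n/b\rfloor\ge\frac n2\ln(T+1).\qquad∎$$

### 4.2 Application to prices

Fix an indexed collection $U$ of buyers, at most $k$ of whom are indifferent at any $p\ge0$. Let $S=(X_1,\dots,X_n)$ be drawn from $U$ with replacement.

Define $\psi_p:U\to\{0,1\}^{2k}$ as follows. A buyer who demands a unique bundle $B$ at $p$ is mapped to $(B,0)$. The $i$-th member of $U$ who is indifferent at $p$ is mapped to $(0,\mathbf 1_i)$.

**LEMMA 4.3.** *The statistic $Z=\big(\hat p(S),\sum_i\psi_{\hat p(S)}(X_i)\big)$ is certified by sums and takes at most $k!\,(|U|+1)^k(n+1)^{2k}$ values.*

*Proof.* The sum $\sum_i\psi_p(X_i)$ determines $L_S(p')-L_S(p)$ for all $p'$ near $p$. This determines whether $\hat p(S)=p$. Indeed, if $(L_S(p'),p')$ lexicographically precedes $(L_S(p),p)$, then by convexity the same holds along the whole segment $(p,p']$. So $Z$ is certified by sums.

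The sum takes at most $(n+1)^{2k}$ values. To count the possible prices, consider the convex function
$$F(p)=\sum_{v\in U}L_v(p)+\sum_g\max\{0,-p_g\}$$
on $\mathbb R^k$. Its subdifferentials are lattice polytopes in $[-|U|-1,0]^k$. Those at distinct points have disjoint interiors, because if $y$ is interior to $\partial F(p)$, then $p$ is the unique minimizer of $F(p')-y\cdot p'$.

We claim that $\partial F(p)$ is full-dimensional if $p=\hat p(S)$ for some $S$. Otherwise all summands of $F$ are affine on a short segment centered at $p$. This segment keeps the zero coordinates of $p$ fixed, so it can be taken inside $\mathbb R^k_{\ge0}$. On it $L_S$ is affine, and hence constant, since $p$ is a minimizer. One endpoint is lexicographically smaller than $p$, a contradiction.

A full-dimensional lattice polytope has volume at least $1/k!$. So there are at most $k!\,(|U|+1)^k$ possible prices. ∎

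*Proof of Theorem 2.3.* Write $p=\hat p(S)$. By first-order optimality, there are convex combinations of the training buyers' demanded bundles whose total $x$ satisfies $x_g\le s_g$, with equality if $p_g>0$. It suffices to bound the distance between $x_g$ and the demand for $g$ from $S'$.

This distance is at most $n$. If $\delta<1/n$, then $\alpha t\ge n$ for large $C$. The same holds if $n<32/\alpha$, because then $n/\ln(2n)\le32/(\alpha\ln(2/\alpha))$. So assume $\delta\ge1/n$ and $n\ge32/\alpha$. In particular, $\alpha^2t\ge Ck/\delta$.

*Reduction to a finite population.* Draw a collection $U$ of $8n^3$ buyers from $\mathcal D$. Then draw $S$ and $S'$ from $U$ with replacement. Some index repeats with probability at most $1/4$. Conditioned on no repeat, the samples have their original law. It is therefore enough to fix a $U$ as in Lemma 4.3 and to bound by $\delta/2$ the probability that no index repeats and the conclusion fails.

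*The training sample.* Let $\phi_g(v,p)$ indicate that $v$ demands a unique bundle at $p$ and that this bundle contains $g$. Put
$$a_g=\sum_{v\in S}\phi_g(v,p),\qquad b_g=\frac n{|U|}\sum_{v\in U}\phi_g(v,p).$$
Both are functions of $Z$. Let $\beta=\alpha/4$. Call $Z$ *bad* if $|a_g-b_g|>\beta\max\{a_g,t\}$ for some $g$, and let $P$ be the probability of this.

For each bad value $z$, choose such a $g$ and set
$$\theta(v,z)=\operatorname{sign}(a_g-b_g)\,\frac{t\,\phi_g(v,p)}{\max\{a_g,b_g,t\}} .$$
Set $\theta=0$ for all other $z$. For the chosen $g$ we have $|a_g-b_g|\ge(\beta/2)\max\{a_g,b_g,t\}$. By symmetry of $Z$, the quantities in Lemma 4.2 satisfy $n\Delta\ge P\beta t/2$ and $nV\le Pt$.

Take $T=\lceil8/\beta\rceil\le n$. Lemmas 4.2 and 4.3 give
$$P\le\frac{8T\,H(Z)}{\beta t\ln(T+1)}=O\left(\frac{k\ln(2kn)}{\alpha^2t\ln(2/\alpha)}\right),$$
which is at most $\delta/4$ for large $C$.

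*The test sample.* Condition on a value of $Z$ that is not bad. Then $a_g'=\sum_{v\in S'}\phi_g(v,p)$ is binomial with mean $b_g\le2\max\{a_g,t\}$. By Bernstein's inequality, $|a'_g-b_g|\le\beta\max\{a_g,t\}$ for all $g$, except with probability $2k\exp(-\beta^2t/5)\le\delta/4$.

If no index repeats, each sample has at most $k$ indifferent buyers. Then $x_g\in[a_g,a_g+k]$, and the demand from $S'$ lies in $[a_g',a_g'+k]$. These differ by at most
$$2\beta\max\{a_g,t\}+k\le\alpha\max\{a_g,t\}.$$
Finally, $a_g\le x_g\le\min\{s_g,n\}$. ∎

## 5. FROM OVERDEMAND TO WELFARE

Each unit of imbalance costs at most one unit of welfare. The fans in our market make this estimate tight for all targets at once.

*Proof of Theorem 2.4.* Let $p=\hat p(S)$. Every $p_g$ is at most $1$, since otherwise no one demands $g$ and lowering $p_g$ decreases $L_S$. Suppose the test buyers ask for bundles $B_i$ with total $y$. Then
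$$\mathrm{OPT}(S')\le L_{S'}(p)=\sum_iv_i(B_i)+p\cdot(s-y).$$
In any order, at most $\sum_g(y_g-s_g)_+$ buyers find a good in their bundle exhausted, and each loses value at most $1$. The loss of welfare is thus at most the sum of the $k$ imbalances.

Put $\alpha=(C'/\delta)\sqrt{k/n}$. We must show that the loss is at most $k\alpha n$, which is trivial if $\alpha\ge1/k$. Otherwise $2kn\le2C'^2/(\delta^2\alpha^4)$. For large $C'$ this gives $C\ln(2kn)\le C'^2\ln(2/\alpha)/\delta$, which is the hypothesis of Theorem 2.3 with $t=n$. So with probability at least $1-\delta$, every imbalance is at most $\alpha n$. ∎

*Proof of Theorem 2.2(c).* Suppose both samples are regular and every target is overdemanded by at least $\sqrt{nd}/30000$, as in Section 3.4. Place the fans last. For each target $g$, the last buyers to ask for $g$ are its own fans. So at least
$$\mu=\min\left\{\frac{\sqrt{nd}}{30000},\ \frac n{100k}\right\}$$
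of them end without $g$.

Give each such fan a copy of $g$, using an unsold copy or taking one from a buyer who is not a fan of $g$. There are enough copies, since there are at most $0.1n\le s_g$ fans. Before rescaling, a fan gains at least $kM_3$ from $g$, and anyone else loses at most $3M_3$. After rescaling, each transfer therefore adds at least $(k-3)/(4k)\ge1/5$ to welfare.

The resulting allocation is feasible, and there are at least $k/4$ targets. Hence $\mathrm{OPT}(S')-\mathrm{Welfare}(p,S')\ge k\mu/20$. ∎

## 6. OPEN QUESTIONS

Our bounds match for markets of polynomial size and constant failure probability. The demand bound of Hsu et al. is independent of $n$ and logarithmic in $1/\delta$, so Theorem 2.3 does not subsume it outside that range. Can the factor $\ln(2kn)/\delta$ be replaced by $\ln(2k/\delta)$ while keeping the gain of $\ln(2/\alpha)$?

Our lower bound for welfare uses an adversarial order of arrival. What is the exponent of $k$ when the order is random?

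Finally, Theorem 2.2 concerns the exact Walrasian prices of the sample, and it does not limit other ways of learning prices. Our buyers respond to price differences that are tiny relative to their values. How much can equilibrium prices overfit when valuations carry noise of constant relative size?

## REFERENCES

Agrawal, S., Wang, Z., and Ye, Y. 2014. A dynamic near-optimal algorithm for online linear programming. *Operations Research 62,* 4, 876–890.

Baldwin, E. and Klemperer, P. 2019. Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica 87,* 3.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences 68,* 4.

Blum, A. and Hardt, M. 2015. The Ladder: A reliable leaderboard for machine learning competitions. In *ICML*.

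Bu, Y., Zou, S., and Veeravalli, V. V. 2020. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory 1,* 1.

Devanur, N. R. and Hayes, T. P. 2009. The Adwords problem: Online keyword matching with budgeted bidders under random permutations. In *EC*. 71–78.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. 2015. Preserving statistical validity in adaptive data analysis. In *STOC*.

Erdős, P. and Rényi, A. 1963. On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences 8*.

Fazeli, A., Vardy, A., and Yaakobi, E. 2015. Codes for distributed PIR with low storage overhead. In *ISIT*.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*.

Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. 2016a. Do prices coordinate markets? *ACM SIGecom Exchanges*.

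Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. 2016b. Do prices coordinate markets? In *STOC*. Extended version, arXiv:1511.00925.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability 18,* 3.

Molinaro, M. and Ravi, R. 2014. The geometry of online packing linear programs. *Mathematics of Operations Research 39,* 1.

Russo, D. and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In *AISTATS*.

Teng, Y. and Wang, Y. 2026. Learning anonymous pricing for online resource allocation. arXiv:2606.26651.

Xu, A. and Raginsky, M. 2017. Information-theoretic analysis of generalization capability of learning algorithms. In *NIPS*.
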